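# Sharp bounds on vaccine effectiveness in the test-negative design when infections spread through an unmeasured network

Claude

*Autonomous unpublished manuscript*

## Abstract

The test-negative design (TND) identifies the direct effect of vaccination when unmeasured confounding is equal for test-positive and test-negative illness. For contagious illnesses, an effective vaccine can itself break this equality, because it protects the contacts of vaccinees against only one of the pathogens. We determine what the design identifies in a linear (rare-infection) transmission model. The vaccine is leaky, with a constant effect on susceptibility and a given effect on infectiousness. Both pathogens share a fixed contact network and a propensity to be tested, which are unmeasured and may be arbitrarily related to vaccination.

For any convex bound on how much people differ in their sources of infection, we find the identified set for the direct effect, up to its boundary. Suppose, for example, that the vaccine is not harmful and leaves infectiousness unchanged, and that a share $1-\rho$ of everyone's infections comes from a common pool. Then effectiveness is at least $1-\rho$ times the TND value, and this is sharp. For a vaccine that leaves infectiousness unchanged, the TND always has the correct sign if contact odds ratios are at most 9, and no larger constant suffices. Under ordered homophily, the TND value for a vaccine that reduces transmission lies between the direct and total effects. Finally, for established epidemics on reciprocal, assortative networks with representative testing, we give the exact identified intervals for the direct effect and the fall in the reproduction number, given coverage, vaccination concordance and a spectral bound.

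## Introduction

A TND study compares the vaccination histories of symptomatic patients who test positive and negative for a target pathogen [1]. Boyer, Li, Shi and Tchetgen Tchetgen [2] showed that it identifies the risk ratio among the vaccinated under *equi-confounding*: unmeasured factors must distort the two illnesses equally. Lewnard et al. [3] used a related condition, and Ashby et al. [4] extended it to time-varying hazards. Other justifications assume no unmeasured confounding [5] or use further negative controls [6].

Equi-confounding is considered plausible because the two illnesses are acquired in the same way. Both, however, are acquired from other people. If vaccinees tend to meet vaccinees, an effective vaccine lowers their exposure to the target pathogen and leaves their exposure to other pathogens unchanged. Equi-confounding can therefore fail for two pathogens that differ only in their response to the vaccine. No choice of test-negative pathogen avoids this.

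Contagion is known to complicate vaccine effects [7] and to distort risk ratios [8]. Assortative vaccination can bias observational comparisons [9,10] and weaken herd protection [11,12]. To our knowledge, no earlier work determines what a TND identifies when both illnesses spread through a network that is not observed.

In this article we answer that question for a linear transmission model with a fixed shared network and a leaky vaccine. Our main result, Proposition 2, describes the direct effects compatible with any TND table and any convex restriction on mixing, up to boundary cases. It shows that no network, however complex, is worse than one with two communities. The remaining results give conditions that fix the direction of the bias, a sharp threshold for sign reversal, and a correction based on the concordance of vaccination between sources and recipients of infection. Each states the additional conditions it needs.

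Our tools are classical. The two contraction functions below are those of Birkhoff and Hopf [13,14] and of Dobrushin [15]. We also use stochastically monotone chains [16] and a moment inequality of Gauss–Radau type [17], as in bounds for two-phase composites [18]. The contribution is the resulting identification theory for the TND.

## Setup and observed data

A large population is divided into finitely many types $u$. Each type has a vaccination status $V(u)\in\{0,1\}$ and recorded covariates $X(u)$. All else about a type, and the number of types, is unknown.

Let $K(u,u')>0$ be proportional to the number of type-$u$ infections caused by one infection of type $u'$ in the absence of vaccination [19]. This matrix combines contact patterns, susceptibility and infectiousness, and its entries may be arbitrarily small. Scale it so that $Ky=y$ for a positive vector $y$.

Let $I_1(u,t)$ and $I_2(u,t)$ be the expected numbers of new test-negative and target infections at the integer time $t$. They vanish before some starting time and then satisfy

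$$
\begin{aligned}
I_1(u,t)&=m_1(t)y(u)+\sum_{s<t}w_1(t,s)\sum_{u'}K(u,u')I_1(u',s),\\
I_2(u,t)&=\psi^{V(u)}\Big\{m_2(t)y(u)+\sum_{s<t}w_2(t,s)\sum_{u'}K(u,u')\varphi^{V(u')}I_2(u',s)\Big\}.
\end{aligned}\tag{1}
$$

The vaccine multiplies susceptibility by $\psi>0$ and infectiousness by $\varphi>0$. We write $\kappa=\psi\varphi$. The nonnegative functions $m_k$ and $w_k$ are unknown, so the pathogens may differ in importation, transmissibility, seasonality and generation interval. Imported infections are spread over types as local ones would be without vaccination. The equations ignore depletion of susceptibles, in keeping with the rare infections of [2]. We relax this for the target pathogen in the sensitivity analysis.

The expected number of tested patients with illness $k$ and status $v$ in the stratum $(x,t)$ is

$$
n_k(v;x,t)=\sigma_k(x,t)\sum_{u:\,X(u)=x,\ V(u)=v}\tau(u,t)\,I_k(u,t).\tag{2}
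$$

Here $\tau>0$ is an arbitrary propensity to be tested, and $\sigma_k>0$ allows the illnesses to differ in severity. The observed law is the table of these counts, up to a common factor, for finitely many strata in which all four counts are positive. We write

$$
OR(x,t)=\frac{n_2(1;x,t)\,n_1(0;x,t)}{n_1(1;x,t)\,n_2(0;x,t)}.
$$

The marginal functional of [2] is a weighted harmonic mean of these odds ratios:

$$
\Psi_{om}=\frac{\sum_{x,t}n_2(1;x,t)}{\sum_{x,t}n_2(1;x,t)/OR(x,t)}.
$$

## Causal estimands for the test-negative design

Changing one person's vaccination does not alter the force of infection in a large population. The *direct* risk ratio among the vaccinated, which is the estimand of [2], therefore equals $\psi$. Direct vaccine effectiveness (VE) is $1-\psi$.

We also consider two effects of the whole campaign [7]. The *total* risk ratio among the vaccinated is

$$
\Psi_{tot}=\frac{\sum_{x,t}n_2(1;x,t)}{\sum_{x,t}n_2^0(1;x,t)},
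$$

where $n_2^0$ counts cases among the same people when $\psi=\varphi=1$. The *reproduction ratio* $\lambda$ is the target's reproduction number with the campaign divided by its value without it.

Both the bias and $\lambda$ depend on the matrices

$$
P(u,u')=\frac{K(u,u')y(u')}{y(u)},\qquad D=\operatorname{diag}\big(\kappa^{V(u)}\big).
$$

Row $u$ of the stochastic matrix $P$ is the distribution of the *source* of a locally acquired test-negative infection of type $u$. The ratio $\lambda$ is the spectral radius of $PD$.

## Illustrative example

Suppose half the population is vaccinated. Everyone has the same number of contacts, three quarters of whom share their vaccination status. People are otherwise identical. Let $\psi=5/9$ and $\varphi=1$.

Test-negative illness is equally common in the two groups. For the target, suppose the unvaccinated and vaccinated have exposures $1$ and $3/5$. Their incidences are then $1$ and $1/3$, and their exposures in the next generation are

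$$
\tfrac34+\tfrac14\cdot\tfrac13=\tfrac56\qquad\text{and}\qquad \tfrac14+\tfrac34\cdot\tfrac13=\tfrac12 .
$$

The ratio is again $3/5$, so this is the stable pattern. The TND reports a VE of 67%, although direct VE is 44%. Multiplying coverage by the TND value predicts a fall of one third in the reproduction number. The actual fall is one sixth.

## Identification

### Identifiability conditions

A *mixing region* is a closed convex set $\mathcal R\subseteq[0,1]^2$ that strictly contains the diagonal and is invariant under $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(1-a,1-b)$. We use the following conditions.

**(A1)** *Shared transmission.* Infections follow (1).

**(A2)** *Shared testing.* Tested patients follow (2).

**(A3)** *Bounded segregation.* For a given mixing region, $\big(P(u,A),P(u',A)\big)\in\mathcal R$ for all types $u,u'$ and all sets of types $A$.

**(A4)** *Established transmission.* We are in the limit of many generations since importation. Every infection has a local source, and $I_2(u,t)/\{\psi^{V(u)}y(u)\}$ is proportional in $u$ to the positive eigenvector of $PD$.

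Conditions (A1) and (A2) are assumed throughout. They say that every unmeasured trait acts equally on the two pathogens. Conditions (A3) and (A4) are used only where stated.

A mixing region enters our results through

$$
F(\zeta)=\max_{(a,b)\in\mathcal R}\frac{1+(\zeta-1)a}{1+(\zeta-1)b},\qquad \zeta\ge1.
$$

Two cases are particularly useful.

*Common pool.* At least a share $1-\rho$ of everyone's local infections comes from one common distribution of sources, and the rest is unrestricted. Then (A3) holds with $\mathcal R=\{|a-b|\le\rho\}$, and

$$F(\zeta)=1+\rho(\zeta-1).\tag{3}$$

*Bounded contact odds ratios.* For all types, $K(u,j)K(u',j')\le\Gamma K(u,j')K(u',j)$. Individual levels of activity, susceptibility and infectiousness cancel from this condition. Then (A3) holds with $\mathcal R$ the set of pairs whose odds differ by a factor of at most $\Gamma$, and

$$F(\zeta)=\left(\frac{1+\sqrt{\Gamma\zeta}}{\sqrt\Gamma+\sqrt\zeta}\right)^2.\tag{4}$$

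### What the odds ratio measures

Define the relative exposure $e_t(u)=I_2(u,t)/\{\psi^{V(u)}y(u)\}$. Let $\nu_v$ be the distribution of types among the controls with status $v$ in a given stratum. We write $\nu_vh$ for the mean of a function $h$ under $\nu_v$.

**Proposition 1.** *There are coefficients $c_j(t)\ge0$, not depending on $\psi$ or $\varphi$, such that*

$$
OR(x,t)=\psi\,\frac{\nu_1e_t}{\nu_0e_t},\qquad e_t=\sum_{j\ge0}c_j(t)(PD)^j\mathbf 1.\tag{5}
$$

*In particular, $OR(x,t)=\psi$ if $\kappa=1$, or if all types with $X(u)=x$ have the same row of $P$. If $\kappa\le1$, then $\Psi_{tot}\le\Psi_{om}$ on every network.*

*Proof.* See eAppendix 1.

Equi-confounding in the sense of [2] amounts to $\nu_1e_t=\nu_0e_t$. It holds in every network when the vaccine does nothing. Once the vaccine works, it is an additional requirement on who meets whom.

### The identified set

Fix $\varphi$ and a mixing region. Call $\psi$ *compatible* with a TND table if some model satisfying (A1)–(A3), with these values of $\psi$ and $\varphi$, produces the table. For a candidate $\psi$, put

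$$
\eta=\max_{x,t}\ \max\left\{\frac{OR(x,t)}{\psi},\frac{\psi}{OR(x,t)}\right\},\qquad \omega=\max\{\kappa,1/\kappa\}.
$$

Thus $\eta$ is the largest bias that $\psi$ would imply, and $\omega$ measures the vaccine's effect on transmission.

**Proposition 2.** *For any TND table, if $\psi$ is compatible then*

$$\eta\le F(\omega\eta).\tag{6}$$

*Conversely, if (6) holds strictly then $\psi$ is compatible. The table is then produced by a network of two communities with symmetric contacts and equal contact rates. In cases (3) and (4), this network satisfies the common-pool or contact odds ratio condition itself. Both directions also hold under (A4).*

*Proof.* See eAppendix 2.

The bias appears on both sides of (6) because it feeds on itself: unequal exposure produces unequal incidence, which produces unequal exposure in the next generation. The inequality nevertheless gives an explicit bound.

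**Corollary 1.** *Assume (A3) and $\kappa\le1$. Let $\theta$ be $\Psi_{om}$ or any stratum odds ratio, with $\varphi\theta<1$. Then*

$$\psi\le\theta\,F\!\left(\frac1{\varphi\theta}\right).\tag{7}$$

*If all stratum odds ratios equal $\theta$, every $\psi$ from $\theta$ up to, but possibly excluding, this limit is compatible.*

For $\varphi=1$, the common-pool bound is

$$1-\psi\ \ge\ (1-\rho)(1-\theta),$$

and the bound under contact odds ratios is

$$\psi\le\theta\left(\frac{\sqrt\theta+\sqrt\Gamma}{1+\sqrt{\Gamma\theta}}\right)^2.$$

*Remark.* Some restriction on mixing is necessary. If $\mathcal R=[0,1]^2$, then $F(\zeta)=\zeta$, and every $\psi$ with $\psi\varphi\ne1$ is compatible with every table.

*Remark.* Recorded covariates help to the extent that they describe a person's sources of infection. If contact odds ratios are at most $\Gamma_X$ whenever $X(u)=X(u')$, then (4) and (5) give $\eta\le\Gamma_X$, however segregated the strata are from one another.

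### The direction of the bias

Suppose each type has an unmeasured position $z(u)$ in a partially ordered set, such as a set of attitudes to vaccination. We say that *ordered homophily* holds under the following three conditions.

- **(H1)** $P(u,u')=\bar P(z(u),z(u'))\,\mu(u'\mid z(u'))$, where $\mu(\cdot\mid z)$ is a distribution on the types at $z$, and the stochastic matrix $\bar P$ maps nondecreasing functions to nondecreasing functions.
- **(H2)** Coverage among sources, $\mu(V=1\mid z)$, is nondecreasing in $z$.
- **(H3)** In each stratum, position is stochastically at least as large among vaccinated controls as among unvaccinated controls.

**Proposition 3.** *Under ordered homophily, $OR(x,t)\le\psi$ if $\kappa\le1$, and $OR(x,t)\ge\psi$ if $\kappa\ge1$. Hence, when $\kappa\le1$,*

$$1-\psi\ \le\ 1-\Psi_{om}\ \le\ 1-\Psi_{tot}.$$

*If (A3) also holds and all odds ratios equal $\theta<1/\varphi$, the identified set for $\psi$ is the interval from $\theta$ to the limit in (7), up to its right endpoint.*

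*Proof.* See eAppendix 3.

### A threshold for sign reversal and point identification

Without homophily, even the sign can be wrong. The next result locates the threshold. It also shows that, below the threshold, tracing the *controls* alone is enough to remove the bias.

For a control in a given stratum, let $V_0$ be their own status, $V_1$ that of their source, $V_2$ that of the source's source, and so on. For a candidate $\psi'$, define

$$
G_n(\psi')=\psi'\,\frac{E[(\psi'\varphi)^{V_1+\dots+V_n}\mid V_0=1]}{E[(\psi'\varphi)^{V_1+\dots+V_n}\mid V_0=0]}.
$$

**Proposition 4.** *Suppose contact odds ratios are at most $\Gamma$.*

*(a) Let $\varphi=1$ and $\psi\ne1$. If $\sqrt\Gamma<1+\psi^{1/2}+\psi^{-1/2}$, every odds ratio lies on the same side of 1 as $\psi$. If the reverse inequality holds strictly, some such network puts the odds ratio on the opposite side. The sign is therefore always correct if and only if $\Gamma\le9$.*

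*(b) Assume (A4), let $\varphi$ be known, and let $\Gamma<9$. For each $n$, the equation $G_n(\psi_n)=OR(x,t)$ has a unique solution, and*

$$
\left|\log\frac{\psi_n}{\psi}\right|\le\frac{2\log\Gamma}{3-\sqrt\Gamma}\left(\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\right)^n .
$$

*Thus the TND table and the law of $(V_0,V_1,\dots)$ point identify $\psi$.*

*(c) For every $\Gamma>9$, there is a network satisfying (A4) on which these data cannot distinguish a protective vaccine with $\varphi=1$ from an inert one.*

*Proof.* See eAppendix 4.

### Correction using the concordance of vaccination

Much narrower bounds follow from information on a single generation, at the price of more structure. Consider one stratum, with odds ratio $\theta$. Let $\pi$ be the stationary distribution of $P$, which weights test-negative infections by their long-run onward transmission. We assume the following.

- **(R1)** *Reciprocal, assortative contacts.* The product $\pi(u)P(u,u')$ is symmetric, and all eigenvalues of $P$ other than 1 lie in $[0,\rho]$, where $\rho<1$.
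- **(R2)** *Representative testing.* $\nu_vP=\pi(\cdot\mid V=v)P$ for $v=0,1$.

Symmetry and nonnegativity in (R1) hold if $K$ is a symmetric positive semidefinite contact matrix multiplied on each side by positive diagonal matrices. The common-pool condition implies the upper bound $\rho$, so we reuse the symbol.

Condition (R2) says that, given vaccination, those who are tested and those who transmit draw on the same sources. It holds, for example, if all infections have the same expected number of offspring and testing depends only on $V$.

Let $p=\pi(V=1)$. Let $r$ be the correlation between the vaccination statuses of recipient and source under $\pi(u)P(u,u')$. Neither quantity depends on the vaccine's effect. When everyone has the same contact rate, susceptibility and infectiousness, they are population coverage and the correlation of vaccination across contacts.

**Proposition 5.** *Assume (A4), (R1) and (R2), with $0<r\le\rho$ and $\varphi\theta<1$. Put*

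$$\lambda_0=1-p(1-\varphi\theta),\qquad \lambda_-=r+(1-r)\lambda_0,$$

*and let $\lambda_+$ be the larger root of*

$$(\lambda-\lambda_0)(\lambda-\rho)=r\lambda_0(1-\lambda).\tag{8}$$

*Given $(\theta,p,r,\varphi,\rho)$, the identified set for the reproduction ratio is exactly $[\lambda_-,\lambda_+]$. The identified set for $\psi$ is its image under the increasing map*

$$\psi=\frac{\theta p\lambda}{\lambda_0-(1-p)\lambda}.\tag{9}$$

*Proof.* See eAppendix 5.

The number $\lambda_0$ is the prediction obtained by inserting the TND odds ratio into the homogeneous-mixing formula. Proposition 5 implies

$$(1-\rho)(1-\lambda_0)\ \le\ 1-\lambda\ \le\ (1-r)(1-\lambda_0).$$

That prediction therefore overstates the fall in the reproduction number on every network satisfying these conditions.

For example, take $\theta=0.4$, $p=0.6$, $r=0.2$, $\rho=0.5$ and $\varphi=1$. The TND suggests a VE of 60% and a fall of 36% in the reproduction number. The identified intervals are 46–52% and 24–29%.

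## Estimation

The bounds can be applied to existing analyses. The right side of (7) is nondecreasing in $\theta$. A valid upper confidence limit for $\Psi_{om}$, if below $1/\varphi$, thus gives a valid lower confidence limit for direct VE under the conditions of Corollary 1. Cases in one transmission chain are dependent, so the original limit must allow for clustering. We do not develop that sampling theory here.

**Table 1.** Sharp lower bounds on direct VE, for a vaccine with $\psi\le1$ and $\varphi=1$ and a common odds ratio.

| TND value | $\rho=0.25$ | $\rho=0.5$ | $\Gamma=4$ | $\Gamma=9$ |
|---|---|---|---|---|
| 40% | 30% | 20% | 29% | 23% |
| 60% | 45% | 30% | 46% | 37% |
| 80% | 60% | 40% | 67% | 57% |

## Sensitivity analysis

Some traits, such as prior immunity, affect only the target pathogen. To allow for them, multiply the right side of the second equation in (1) by an unknown function $g(u,t)\in[1/\Delta,1]$, where $\Delta\ge1$.

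**Proposition 6.** *In this model, Proposition 2 holds with (6) replaced by $\eta\le\Delta F(\omega\eta)$. (The claim under (A4) is made only for $\Delta=1$.)*

*Proof.* See eAppendix 2.

The necessity statement holds for every $g$, including the fraction still susceptible in a nonlinear epidemic. It therefore covers depletion of susceptibles to the target, provided no type loses more than a fraction $1-1/\Delta$. Sharpness refers to unrestricted $g$ in the stated range.

Contagion also amplifies unequal confounding. For an inert vaccine to show an odds ratio $\theta<1$, the sharp threshold is

$$\Delta=\frac1{\theta F(1/\theta)},$$

compared with $1/\theta$ when everyone has the same sources. With $\theta=1/3$ and $\rho=1/2$, a 1.5-fold difference in susceptibility is the threshold, rather than a threefold one. Sensitivity parameters such as the tilt of [2] or the E-value [20] should therefore not be calibrated from per-contact effects alone.

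## Discussion

Equal effects of every unmeasured trait on the two pathogens do not ensure equi-confounding, because the vaccine changes the exposure of other people. In the model studied here, the resulting bias can be bounded sharply without observing the network. For a vaccine that reduces transmission, the TND is conservative for the total effect among vaccinees on every network. It overstates the direct effect, or at best equals it, under ordered homophily.

These results suggest two design choices. Covariates that describe where people acquire infection, such as school or neighborhood, address a bias that the choice of controls cannot. Information on the vaccination status of contacts can also support a correction, under the conditions of Propositions 4 and 5.

Our results have limits. The network is fixed, the vaccine's effect is constant across people and time, and $\varphi$ must be specified or varied over a range. Depletion is treated only through $\Delta$ and only for the target, so saturation within households is not modeled explicitly. The parameters $\rho$ and $\Gamma$ bound the most segregated types and must be supplied from outside the TND. Proposition 5 also restricts health-seeking through (R2), which Proposition 2 does not.

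---

# eAppendix

## eAppendix 1. Exposure and mixing

### Proof of Proposition 1

Since $Ky=y$, induction in (1) shows that $I_1(\cdot,t)$ is a multiple of $y$. Hence $\nu_v(u)$ is proportional to $\tau(u,t)y(u)$ on the types with $X(u)=x$ and $V(u)=v$. By (2), the ratio $n_2(v;x,t)/n_1(v;x,t)$ equals $\psi^v\nu_ve_t$ times a factor that does not depend on $v$. This gives the first part of (5).

Dividing the second equation of (1) by $\psi^{V(u)}y(u)$ gives

$$e_t=m_2(t)\mathbf 1+\sum_{s<t}w_2(t,s)\,PDe_s .$$

Iterating gives the second part of (5).

If $\kappa=1$, then $e_t$ is constant. In general $e_t$ has the form $m_2(t)\mathbf 1+Ph$, so it is constant on any set of types with equal rows of $P$. In either case $OR(x,t)=\psi$.

If $\kappa\le1$, then $(PD)^j\mathbf 1\le\mathbf 1$. Thus $e_t\le e_t^0:=\sum_jc_j(t)$, which is the exposure without the campaign. It follows that

$$\frac{n_2(1;x,t)}{n_2^0(1;x,t)}=\frac{\psi\,\nu_1e_t}{e^0_t}=OR(x,t)\,\frac{\nu_0e_t}{e_t^0}\le OR(x,t).$$

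Summing $n_2^0(1;x,t)\ge n_2(1;x,t)/OR(x,t)$ over strata gives $\Psi_{tot}\le\Psi_{om}$. ∎

### A mixing lemma

For a positive vector $h$, write $\operatorname{sp}(h)=\max h/\min h$. Put

$$f_{ab}(\zeta)=\frac{1+(\zeta-1)a}{1+(\zeta-1)b}.$$

**Lemma 1.**

*(i) $F$ is continuous and $1\le F(\zeta)\le\zeta$. The functions $F(\zeta)/\zeta$ and $f_{ab}(\zeta)/\zeta$ are nonincreasing.*

*(ii) If a stochastic matrix $Q$ satisfies (A3) and $\operatorname{sp}(h)\le\zeta$, then $\operatorname{sp}(Qh)\le F(\zeta)$.*

*(iii) Formulas (3) and (4) hold.*

*(iv) Suppose the cross-ratios of a positive stochastic matrix $Q$ are at most $\Gamma>1$, and put $\delta=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. Then $Q$ satisfies (A3) for the odds region, and its rows differ by at most $\delta$ in total variation. For this region, $F<\Gamma$ and $\log F(\zeta)\le\delta\log\zeta$.*

*Proof.* (i) Continuity follows from compactness of $\mathcal R$, and the bounds are immediate. In

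$$\frac{f_{ab}(\zeta)}{\zeta}=\frac{a+(1-a)/\zeta}{1-b+b\zeta},$$

the numerator is nonincreasing and the denominator is nondecreasing. A maximum of nonincreasing functions is nonincreasing.

(ii) Scale $h$ so that $1\le h\le\zeta$, and let $A_s=\{h>1+(\zeta-1)s\}$. Then $h=1+(\zeta-1)\int_0^1\mathbf 1_{A_s}\,ds$. Hence $Qh(u)/Qh(u')=f_{ab}(\zeta)$, where

$$(a,b)=\int_0^1\big(Q(u,A_s),Q(u',A_s)\big)\,ds .$$

This point lies in $\mathcal R$ by convexity.

(iii) We have $f_{ab}(\zeta)=1+(\zeta-1)(a-b)/\{1+(\zeta-1)b\}$. Over $|a-b|\le\rho$, the maximum is at $(\rho,0)$, which gives (3).

For the odds region, $f_{ab}$ increases with $a$. We may therefore take $b=\beta/(1+\beta)$ and $a=\Gamma\beta/(1+\Gamma\beta)$ with $\beta>0$. Then

$$f_{ab}(\zeta)=1+\frac{(\zeta-1)(\Gamma-1)}{\beta^{-1}+\Gamma\zeta\beta+\Gamma+\zeta}.$$

The maximum is at $\beta=(\Gamma\zeta)^{-1/2}$ and equals (4).

(iv) Sum $Q(u,j)Q(u',j')\le\Gamma Q(u,j')Q(u',j)$ over $j\in A$ and $j'\notin A$ to obtain (A3). Since $f_{ab}\le F$, with equality at $\zeta=1$, we have $a-b\le F'(1)=\delta$. Formula (4) gives $F<\Gamma$ and

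$$\tanh\{\tfrac14\log F(\zeta)\}=\delta\tanh(\tfrac14\log\zeta).$$

The last claim follows because $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero. ∎

## eAppendix 2. Proofs of Propositions 2 and 6 and Corollary 1

We treat general $\Delta$; Proposition 2 is the case $\Delta=1$. Continue to define $e_t=I_2(\cdot,t)/(\psi^Vy)$. The first identity in (5) is unchanged, and the recursion becomes

$$e_t=g(\cdot,t)\Big\{m_2(t)\mathbf 1+\sum_{s<t}w_2(t,s)\,PDe_s\Big\}.\tag{10}$$

### Necessity

Suppose $\eta>\Delta F(\omega\eta)$. Then $\eta>1$, and by continuity there is $\eta'\in[1,\eta)$ with $\Delta F(\omega\eta')\le\eta'$. We show by induction that each nonzero $e_t$ has spread at most $\eta'$.

Assume this for all $s<t$. Each nonzero $De_s$ then has spread at most $\omega\eta'$. By Lemma 1(ii), $PDe_s$ has spread at most $F(\omega\eta')$. The set

$$\{h\ge0:\ \max h\le F(\omega\eta')\min h\}$$

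is a convex cone containing $\mathbf 1$. It therefore contains the vector in braces in (10). Multiplication by $g$ increases the spread by a factor of at most $\Delta$, which completes the induction.

By (5), every ratio $OR(x,t)/\psi$ lies in $[1/\eta',\eta']$. This contradicts the definition of $\eta$.

For $\Delta=1$, the positive eigenvector of $PD$ is the limit of the normalized vectors $(PD)^j\mathbf 1$. It lies in the same closed cone, so the argument covers (A4).

### Sufficiency

Suppose $\eta<\Delta F(\omega\eta)$. The points of $\mathcal R$ with $0<b<a<1$ are dense in $\mathcal R\cap\{a\ge b\}$, by convexity. Choose one such point with $\Delta f_{ab}(\omega\eta)>\eta$.

*The network.* There are two communities, $+$ and $-$, with population shares

$$\pi_+=\frac b{1-a+b},\qquad \pi_-=\frac{1-a}{1-a+b}.$$

Let $\bar P(+,+)=a$, $\bar P(-,+)=b$ and $\bar P(z,-)=1-\bar P(z,+)$.

In community $+$, a share $1-\varepsilon$ has the status $v$ for which $\kappa^v$ is larger. In community $-$, a share $1-\varepsilon$ has the other status. If $\kappa=1$, either choice will do. Split each of the four groups evenly among the covariate values.

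Let $y$ be the resulting population shares of the types $u=(z,v,x)$, and set

$$K(u,u')=y(u)\,C(z,z'),\qquad C(z,z')=\bar P(z,z')/\pi_{z'}.$$

The matrix $C$ is symmetric, since $\pi_+(1-a)=\pi_-b$. Every column of $K$ sums to one, and $Ky=y$. Under $P$, a source community is drawn from $\bar P$, and then a member is drawn at random from that community.

Suppose a set $A$ contains shares $\alpha$ and $\beta$ of the two communities. For $u$ in $+$ and $u'$ in $-$,

$$\big(P(u,A),P(u',A)\big)=\alpha\,(a,b)+\beta\,(1-a,1-b).$$

This is a convex combination of $(0,0)$, $(a,b)$, $(1-a,1-b)$ and $(1,1)$, all of which lie in $\mathcal R$. Other pairs of types give the reflected point or a point on the diagonal. So (A3) holds.

The rows of $P$ share a common mass $1-(a-b)$, and the largest contact odds ratio is $a(1-b)/\{b(1-a)\}$. The stronger conditions in cases (3) and (4) therefore hold as well.

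*The epidemic.* Introduce both pathogens once, at time $t_0$. Take $w_k(t,t-1)=1$ and all other weights zero. Let $g=1$ in $+$ and $g=1/\Delta$ in $-$.

Then $e_t$ depends only on the community. By (10), the ratio $\zeta_t=e_t(+)/e_t(-)$ satisfies

$$\zeta_{t_0}=\Delta,\qquad \zeta_{t+1}=\Delta f_{ab}(\omega_\varepsilon\zeta_t),\qquad \omega_\varepsilon=\frac{(1-\varepsilon)\omega+\varepsilon}{\varepsilon\omega+1-\varepsilon}.$$

Choose $\varepsilon\in(0,1/2)$ so small that $\eta^*:=\Delta f_{ab}(\omega_\varepsilon\eta)>\eta$.

While $\zeta_t\le\eta$, Lemma 1(i) gives $\zeta_{t+1}/\zeta_t\ge\eta^*/\eta>1$. Once $\zeta_t>\eta$, all later values are at least $\eta^*$, because $f_{ab}$ is increasing. Taking $t_0$ early enough therefore makes $\zeta_t>\eta$ throughout the study. The limit of $\zeta_t$ also exceeds $\eta$, which covers (A4).

*The table.* In each stratum, choose $\tau>0$ so that $n_1(v;x,t)$ has the required value and a share $\alpha_v\in(0,1)$ of these controls comes from $+$. By (5),

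$$OR(x,t)=\psi\,\frac{1+(\zeta_t-1)\alpha_1}{1+(\zeta_t-1)\alpha_0}.$$

As $\alpha_0$ and $\alpha_1$ vary, this takes every value in $(\psi/\zeta_t,\psi\zeta_t)$. That interval contains the required odds ratio.

Next choose $\sigma_2(x,t)$ to match $n_2(0;x,t)$. The fourth count then matches too. Finally, multiply all values of $\tau$ by one small constant, so that the testing probabilities $\sigma_k\tau$ are at most one. ∎

### Proof of Corollary 1

If $\psi\le\theta$, the bound is immediate. Otherwise $1<\psi/\theta\le\eta$, because $\theta$ lies between the smallest and largest odds ratios. By Lemma 1(i), inequality (6) remains true with $\psi/\theta$ in place of $\eta$. Since $\omega=1/(\psi\varphi)$, this reads $\psi/\theta\le F\{1/(\varphi\theta)\}$.

Conversely, suppose all odds ratios equal $\theta$ and $\theta\le\psi<\theta F\{1/(\varphi\theta)\}$. Then $\kappa<1$, because $F(\zeta)\le\zeta$. Hence $\eta=\psi/\theta$ and $\omega\eta=1/(\varphi\theta)$, and (6) holds strictly. ∎

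## eAppendix 3. Proof of Proposition 3

Let $h\ge0$ be a function of position. By (H1),

$$PDh=\bar P(dh),\qquad d(z)=1-(1-\kappa)\,\mu(V=1\mid z).$$

If $\kappa\le1$, then $d$ is positive and nonincreasing by (H2). So $PD$ preserves nonnegative nonincreasing functions of position, and $e_t$ is such a function by (5). Condition (H3) gives $\nu_1e_t\le\nu_0e_t$, that is, $OR(x,t)\le\psi$. The case $\kappa\ge1$ is the same with the inequalities reversed. Combining the first case with Proposition 1 gives the ordering of the three effects.

Now let all odds ratios equal $\theta<1/\varphi$. If $\kappa\ge1$, then $\varphi\theta\ge\kappa\ge1$, which is impossible. Hence $\kappa<1$ and $\psi\ge\theta$, and Corollary 1 gives the upper limit.

For sharpness, use the network of eAppendix 2 with the order $+<-$. Condition (H1) holds because $a>b$. Condition (H2) holds because community $+$ is mostly unvaccinated. Condition (H3) holds because $\theta\le\psi$ forces $\alpha_1\le\alpha_0$. ∎

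## eAppendix 4. Proof of Proposition 4

**(a)** An odds ratio equal to 1, or on the opposite side of 1 from $\psi$, forces $\eta\ge\omega$. Proposition 2 and Lemma 1(i) then give $\omega\le F(\omega^2)$.

Put $s=\sqrt\omega>1$. By (4), this inequality is equivalent to

$$1+\sqrt\Gamma s^2\ge s(\sqrt\Gamma+s^2).$$

Dividing by $s(s-1)$ after rearranging gives $\sqrt\Gamma\ge1+s+1/s$.

If this holds strictly, then (6) holds strictly for some $\eta>\omega$. Proposition 2 then supplies a network that reverses the sign. Finally, $1+s+1/s$ exceeds 3 and tends to 3 as $s\to1$.

**(b)** Under (A4), the successive sources of a control form a Markov chain with transition matrix $P$. Hence

$$G_n(\psi')=\psi'\,\frac{\nu_1h_n}{\nu_0h_n},\qquad h_n=(PD')^n\mathbf 1,$$

where $D'$ is $D$ evaluated at $\psi'$.

Let $\xi_n=\partial\log h_n/\partial\log\psi'$. Differentiating $h_n=PD'h_{n-1}$ gives

$$\xi_n=Q_n(V+\xi_{n-1}),\qquad Q_n(u,u')=\frac{P(u,u')D'(u',u')h_{n-1}(u')}{h_n(u)}.$$

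The matrix $Q_n$ is stochastic and has the same cross-ratios as $K$. Write $\operatorname{osc}$ for maximum minus minimum. Lemma 1(iv) gives

$$\operatorname{osc}\xi_n\le\delta(1+\operatorname{osc}\xi_{n-1}).$$

Since $\xi_0=0$, it follows that $\operatorname{osc}\xi_n\le\delta/(1-\delta)=(\sqrt\Gamma-1)/2$.

The derivative of $\log\nu_vh_n$ with respect to $\log\psi'$ is a weighted average of $\xi_n$. Therefore

$$\frac{\partial\log G_n}{\partial\log\psi'}\ge1-\frac{\sqrt\Gamma-1}2=\frac{3-\sqrt\Gamma}2>0.\tag{11}$$

So $G_n$ is a bijection of $(0,\infty)$, and $\psi_n$ exists and is unique.

Now take $\psi'=\psi$, and let $e$ be the positive eigenvector, with $PDe=\lambda e$. The matrix

$$Q(u,u')=\frac{P(u,u')D(u',u')e(u')}{\lambda e(u)}$$

is stochastic, has cross-ratios at most $\Gamma$, and satisfies $h_n/(\lambda^ne)=Q^n(1/e)$.

By Lemma 1, $\operatorname{sp}(e)\le\Gamma$, and each application of $Q$ multiplies the logarithm of the spread by at most $\delta$. Hence $\log\operatorname{sp}(h_n/e)\le\delta^n\log\Gamma$, and so

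$$|\log G_n(\psi)-\log OR(x,t)|\le\delta^n\log\Gamma .$$

Combining this with (11) proves the bound.

**(c)** Take $\varphi=1$ and one stratum. By (a), there are $\psi_1<1$ and a network satisfying (A4) whose odds ratio exceeds 1.

Keep the network and $\tau$ fixed, and vary $\psi$. The odds ratio is continuous in $\psi$ and is at most $\Gamma\psi$. It therefore equals 1 at some $\psi_2<\psi_1$. It also equals 1 at $\psi=1$.

After $\sigma_2$ is rescaled, these two values of $\psi$ give the same table. The law of the controls' chains does not depend on $\psi$. ∎

## eAppendix 5. Proof of Proposition 5

We use the inner product of $L^2(\pi)$, in which $P$ is self-adjoint. The symbol $V$ also denotes the operator of multiplication by $V$.

### An identity

Let $PDe=\lambda e$ with $e>0$. Put $h=De$, normalized by $\pi h=1$, and let $q=\pi(Vh)$.

Since $e=Ph/\lambda$, condition (R2) gives $\nu_ve=E_\pi[e\mid V=v]$. By (5),

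$$\frac q{1-q}=\varphi\theta\,\frac p{1-p}.$$

Thus $q$ is known, $q<p$, and $\lambda_0=(1-p)/(1-q)$.

Stationarity gives $\pi e=1/\lambda$. Since $e=D^{-1}h$, we obtain

$$\frac1\lambda=1-q+\frac q\kappa,\qquad\text{that is,}\qquad\kappa=\frac{\lambda q}{1-(1-q)\lambda}.\tag{12}$$

Substituting $q=p\varphi\theta/\lambda_0$ gives (9).

### Lower bound

The number $\lambda$ is the largest eigenvalue of $D^{1/2}PD^{1/2}$, and it is simple. Hence $\lambda D^{-1}-P$ is positive semidefinite, with null space spanned by $h$.

Put $s=\lambda/\kappa-\lambda$. By (12), $\lambda=1-qs$ and $\lambda/\kappa=1+(1-q)s$. On functions taking the value $f_v$ where $V=v$, the quadratic form of $\lambda D^{-1}-P$ is

$$-(1-p)qs\,f_0^2+p(1-q)s\,f_1^2+p(1-p)(1-r)(f_0-f_1)^2.$$

Its determinant must be nonnegative, so

$$s\{(1-r)(p-q)-q(1-q)s\}\ge0.$$

If $s=0$, then $\kappa=1$ and $q=p$, which is excluded. Hence $s>0$, so that $\kappa<1$, and

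$$1-\lambda=qs\le(1-r)\frac{p-q}{1-q}=(1-r)(1-\lambda_0).$$

This is $\lambda\ge\lambda_-$.

### Upper bound

Let $\Pi$ be the projection onto constants. By (R1),

$$P=(1-\rho)\Pi+\rho M,\qquad 0\preceq M\preceq I,\qquad M\mathbf 1=\mathbf 1.$$

The operator $\lambda D^{-1}-\rho M=(\lambda D^{-1}-P)+(1-\rho)\Pi$ is positive definite. Indeed, both summands are positive semidefinite, and $\Pi h\ne0$.

Define

$$S=M^{1/2}DM^{1/2},\qquad T=\frac{I-S}{1-\kappa},\qquad A=\lambda I-\rho S=(\lambda-\rho)I+\rho(1-\kappa)T.$$

The operator $S$ has the same spectrum as $D^{1/2}MD^{1/2}$, so $A$ is positive definite. Also $T\succeq0$, and $T$ commutes with $A$.

Since $S\mathbf 1=\mathbf 1-(1-\kappa)M^{1/2}V$, we have $T\mathbf 1=M^{1/2}V$. Consequently

$$\langle\mathbf 1,T\mathbf 1\rangle=p,\qquad \langle\mathbf 1,T^2\mathbf 1\rangle=\langle V,MV\rangle=p^2+p(1-p)r/\rho .$$

Put $w=\{\rho M^{1/2}h+(1-\rho)\mathbf 1\}/\lambda$. Then $M^{1/2}w=Ph/\lambda=e$, and so $Sw=M^{1/2}h$. It follows that $Aw=(1-\rho)\mathbf 1$, and

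$$\frac q\kappa=\langle V,e\rangle=\langle T\mathbf 1,w\rangle=(1-\rho)\langle\mathbf 1,TA^{-1}\mathbf 1\rangle .$$

The Cauchy–Schwarz inequality gives

$$\langle\mathbf 1,T\mathbf 1\rangle^2\le\langle\mathbf 1,TA^{-1}\mathbf 1\rangle\,\langle\mathbf 1,TA\mathbf 1\rangle.\tag{13}$$

Inserting the expressions above, this becomes

$$(1-\rho)p\kappa\le q\big[\lambda-\rho+(1-\kappa)\{\rho p+(1-p)r\}\big].$$

Substitute (12) and multiply by $\{1-(1-q)\lambda\}/q$. The result is

$$0\le(\lambda-\rho)\{1-p-(1-q)\lambda\}+(1-p)r(1-\lambda).$$

Dividing by $1-q$ gives $(\lambda-\lambda_0)(\lambda-\rho)\le r\lambda_0(1-\lambda)$. Hence $\lambda\le\lambda_+$.

Replacing $r$ by $\rho$ on the right of this inequality gives $\lambda\le\rho+(1-\rho)\lambda_0$, as stated after the proposition.

### Sharpness

Fix $\rho'\in[r,\rho]$, and put $c=p+(1-p)r/\rho'$, so that $p<c\le1$. Take one community of mass $p/c$ with coverage $c$, and one wholly unvaccinated community of mass $1-p/c$.

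Let $\pi$ be the population distribution of the resulting types. Let $M$ be averaging within communities, and set

$$P=(1-\rho')\Pi+\rho'M,\qquad K(u,u')=P(u',u),\qquad y=\pi.$$

This network has coverage $p$, concordance $r$, and nontrivial eigenvalues in $\{0,\rho'\}$. Let $\tau$ depend only on $V$. Then (R2) holds, and any vaccinated share among the controls can be matched.

Applying the form $\lambda D^{-1}-P$ to the indicator of the unvaccinated community shows that $\lambda>\rho'$ for every $\kappa$. The first equation in (12) then gives $q\to0$ as $\kappa\to0$. Also $q\to p$ as $\kappa\to1$. By continuity, some $\kappa\in(0,1)$ produces the required $q$, and hence the required $\theta$.

For this network, $T\mathbf 1=MV$ equals $c$ on the first community and zero on the second. It is an eigenvector of $T$, so equality holds in (13). Thus $\lambda$ solves (8) with $\rho'$ in place of $\rho$.

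At $\lambda=\rho'$, the left side of that equation is smaller than the right side. Since our $\lambda$ exceeds $\rho'$, it is the larger root. This root is continuous in $\rho'$. It equals $\lambda_-$ at $\rho'=r$ and $\lambda_+$ at $\rho'=\rho$. Every value in $[\lambda_-,\lambda_+]$ is therefore attained. ∎
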